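# Propagation of adaptive weights smoothing below the logarithmic threshold, for cellwise windows and plateau kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polzehl and Spokoiny (2002) justified adaptive weights smoothing (AWS) by a propagation bound with threshold $\lambda=C\log n$, valid for weights that do not depend on the data. We let all weights be computed from one sample and show that a much smaller threshold can suffice. The model is a one-parameter exponential family. The procedure has no memory step, its statistical kernel $K_s$ equals one exactly on $[0,1]$, and its location weights are constant on nested cells comparable in size to the windows. Outside the Gaussian case, the starting cells must contain at least of order $\lambda$ points. For the asymmetric and the two-sample penalty, the condition

$$\lambda\ge C\Lambda_n,\qquad \Lambda_n=1+\int_1^\infty \min\{-\log K_s(u),\,\log n\}\,\frac{du}{u^2},$$

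ensures that a given cell with a homogeneous neighborhood has exactly the nonadaptive weights, with probability at least $1-e^{-c\lambda}$. So a constant $\lambda$ suffices for stretched exponential tails, and $\lambda\asymp\log\log n$ for an exponential tail. For Gaussian data, dyadic windows and rapidly decaying kernels, the order $\Lambda_n$ is also necessary for propagation at every step with high probability, while the symmetrized penalty requires $\log n$.

*Keywords:* adaptive weights, local likelihood, exponential family, propagation condition

*AMS Subject Classification:* 62G08

## 1 Introduction

AWS was introduced by Polzehl and Spokoiny (2000) and extended to local likelihood models in Polzehl and Spokoiny (2002), cited below as PS2002. It enlarges a window around each design point and downweights observations whose current estimates differ from the estimate at that point. A threshold $\lambda$ sets the scale of this comparison. It should be as small as possible subject to *propagation*: under homogeneity, the iteration should end with the global parametric estimate.

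Theorem 5.1 of PS2002 states that, for deterministic weights, all two-sample penalties are at most $4\log n$ with probability at least $1-4/n$. Polzehl and Spokoiny (2006) analyze the iteration with a logarithmic threshold under an assumption of independence between weights and data. Becker and Mathé (2013) omit the memory step and use a kernel with a plateau. They avoid the independence assumption by taking propagation as a condition on $\lambda$, to be checked by simulation. Logarithmic thresholds also appear in adaptive weights clustering, see Efimov, Adamyan and Spokoiny (2017). For the related problem of selecting among fixed linear estimates, Spokoiny and Vial (2009) obtain critical values that vary with the step.

The logarithm is the price of excluding every false separation. This paper allows false separations to occur and proves that they are repaired at later steps. We need no sample splitting, and one threshold is used throughout. We do require the restrictions listed in the abstract: no memory, a plateau kernel, cellwise location weights and, for non-Gaussian data, starting cells that are not too small. Under them the sufficient order of $\lambda$, for the asymmetric and the two-sample penalty, is as follows.

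| Kernel $K_s(u)$ | Order of $\Lambda_n$ |
|---|---|
| $\exp\{-(u-1)_+^\beta\}$, $0<\beta<1$ | $1$ |
| $\exp\{-(u-1)_+\}$ | $\log\log n$ |
| $\exp\{-(u-1)_+^\beta\}$, $\beta>1$ | $(\log n)^{1-1/\beta}$ |
| compact support | $\log n$ |

For Gaussian data and dyadic windows, each entry is also necessary for propagation at every step.

The proof uses the counting argument of Peierls (1936) and the covering proof of the one-dimensional maximal inequality of Hardy and Littlewood (1930). The idea of repairing local errors at larger scales is familiar from Gács (1986).

Sections 2 and 3 fix the model and the procedure. Section 4 states the results, and Section 5 delimits their scope. The proofs are in Section 6.

## 2 Model and problem

The design $X_1,\dots,X_n$ is fixed, and the observations $Y_i\sim P_{\theta(X_i)}$ are independent. Here $(P_\theta,\theta\in\Theta)$ is a regular natural exponential family on the line, parametrized by its mean, with variance function $V>0$. Its Kullback–Leibler divergence is

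$$Q(x,y)=\int_y^x\frac{x-t}{V(t)}\,dt .$$

We use this formula on the closure of $\Theta$ as well, allowing the value $\infty$. The function $Q$ is convex in $x$ and increases as $y$ moves away from $x$.

We need Theorem 11.1 of PS2002. If $Y_j\sim P_\theta$, the weights $w_j\in[0,1]$ are deterministic, $N=\sum w_j>0$ and $\widehat\theta=N^{-1}\sum w_jY_j$, then

$$\mathbf P\bigl(NQ(\widehat\theta,\theta)>z\bigr)\le 2e^{-z},\qquad z>0. \tag{2.1}$$

Call $r>0$ an *admissible radius* at $\theta$ if $[\theta-r,\theta+r]\subset\Theta$ and $V(\theta)/2\le V\le 2V(\theta)$ on this interval. Such a radius always exists.

**Example 2.1.** In Gaussian regression with known variance, every $r$ is admissible. One may take $r=\theta/4$ in the exponential model and, for the squared observations, in the volatility model. In the Poisson model $r=\theta/2$ works, and in the Bernoulli model $r=\theta(1-\theta)/2$.

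## 3 Adaptive weights smoothing

### 3.1 Localization by cells

Let $\mathcal P_0,\dots,\mathcal P_{k^*}$ be partitions of $\{1,\dots,n\}$, each refining the next. Members of $\mathcal P_k$ are *cells of level $k$*. Cells of different levels are distinguished even if they coincide as sets. The *children* of a cell are the cells one level lower that it contains.

The location weights are $\ell_{ij}^{(k)}=\ell_k(B,B')\in[0,1]$ for $i\in B\in\mathcal P_k$ and $j\in B'\in\mathcal P_k$, with $\ell_k(B,B)=1$. The *window* $U(B)$ is the union of all $B'$ with $\ell_k(B,B')>0$. A *predecessor* of $B\in\mathcal P_k$ is a cell of level $k-1$ contained in $U(B)$.

Fix $a>1$, $M\ge1$ and $m_0>0$, and put $m_k=m_0a^k$ for all integers $k$. We assume:

**(W)** Each $B\in\mathcal P_k$ satisfies $m_k\le|B|\le Mm_k$ and has a neighborhood $B^*\supset U(B)$ made of at most $M$ cells of level $k$. Each cell of level $k$ lies in $B^*$ for at most $M$ cells $B\in\mathcal P_k$. If $D$ is a predecessor of $B$, then $D^*\subset B^*$.

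**Example 3.1.** [Dyadic windows] Let $n=2^{k^*}$, let $\mathcal P_k$ consist of the dyadic intervals of length $2^k$, and let $\ell_k(B,B')=\mathbf 1(B=B')$. Then (W) holds with $a=2$, $M=m_0=1$ and $B^*=B$. These are the location weights of PS2002 for the dyadic tree metric and a uniform location kernel.

**Example 3.2.** [Euclidean windows] Let the design lie in $[0,1)^d$, let $h_k=h_0a^{k/d}$, and fix $\kappa\in(0,1]$. The cells of level $k$ are given by the largest dyadic cubes of side at most $\min(1,\kappa h_k)$. Stop no later than the first step with a single cube. Put
$$\ell_k(B,B')=K_l\bigl(|c_B-c_{B'}|^2/h_k^2\bigr),$$
where $c_B$ is the center of the cube and $K_l$ is a location kernel supported on $[0,1]$, with $0\le K_l\le K_l(0)=1$.

Suppose each cube contains $n$ times its volume in design points, up to fixed factors. Let $B^*$ consist of the cubes within distance $(3\sqrt d+1)h_k/(1-a^{-1/d})$ of $B$. Then (W) holds, with $M$ depending only on $a,d,\kappa$ and those factors.

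Only the location weights are coarsened. Observations and statistical weights remain pointwise, so an edge can still be resolved inside a cell.

### 3.2 The procedure

The statistical kernel satisfies:

**(K)** $K_s:[0,\infty]\to[0,1]$ is nonincreasing, and $K_s(u)=1$ if and only if $u\le1$.

Start with $w^{(0)}_{ij}=\ell^{(0)}_{ij}$. Given the weights of step $k$, the *state* of point $i$ is the pair

$$N_i^{(k)}=\sum_jw_{ij}^{(k)},\qquad \widehat\theta_i^{(k)}=\sum_jw_{ij}^{(k)}Y_j\big/N_i^{(k)} .$$

PS2002 consider three penalties formed from two states: the asymmetric, two-sample and symmetrized penalties

$$T_{ij}=N_iQ(\widehat\theta_i,\widehat\theta_j),\qquad T^o_{ij}=\inf_x\bigl\{N_iQ(\widehat\theta_i,x)+N_jQ(\widehat\theta_j,x)\bigr\},\qquad T^s_{ij}=\tfrac12(T_{ij}+T_{ji}).$$

The next weights are

$$w_{ij}^{(k+1)}=\ell_{ij}^{(k+1)}K_s\bigl(T_{ij}^{(k)}/\lambda\bigr),$$

or the same with $T^o$ or $T^s$ in place of $T$. This is the iteration of PS2002 with memory parameter $\eta=0$.

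A cell $B\in\mathcal P_k$ is *free* if $w_{ij}^{(k)}=\ell_{ij}^{(k)}$ for all $i\in B$ and all $j$. Otherwise it is *blocked*. Cells of level zero are free. For $k\ge1$, freeness means that all penalties of step $k-1$ between $B$ and $U(B)$ are at most $\lambda$.

## 4 The propagation condition

### 4.1 A sufficient threshold

Write $\psi=-\log K_s$ and

$$\Lambda_n=1+\int_1^\infty\min\{\psi(u),\log n\}\,u^{-2}\,du .$$

**Theorem 4.1.** *Assume (W) and (K), and use the penalty $T$ or $T^o$. There are constants $C_0,c_0>0$, depending only on $a$ and $M$, with the following property. Let $B\in\mathcal P_k$, let $\theta(X_j)=\theta$ for all $j\in B^*$, and let $r$ be admissible at $\theta$. If*

$$C_0\Lambda_n\le\lambda\le m_0r^2/V(\theta), \tag{4.1}$$

*then*

$$\mathbf P(B\text{ is blocked})\le e^{-c_0\lambda},\qquad \mathbf E\Bigl[\mathbf 1(B\text{ is blocked})\max_{i\in B}Q(\widehat\theta_i^{(k)},\theta)\Bigr]\le\frac{3e^{-c_0\lambda}}{m_k}.$$

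Applying this to the last step, and using (2.1) for the sample mean $\overline Y$, gives the following.

**Corollary 4.1.** *Assume (W), (K), (4.1) and $\theta(X_j)\equiv\theta$, and use $T$ or $T^o$. Let $\mathcal P_{k^*}$ consist of one cell. With probability at least $1-e^{-c_0\lambda}$, all $n^2$ final weights equal one and every final estimate equals $\overline Y$. Moreover,*

$$\mathbf E\max_{i\le n}Q(\widehat\theta_i^{(k^*)},\theta)\le\bigl(2+3Me^{-c_0\lambda}\bigr)/n .$$

**Remark 4.1.** Under global homogeneity, a union bound shows that all cells of all levels are free with probability at least $1-Cne^{-c_0\lambda}$. Since $\Lambda_n\le1+\log n$, the choice $\lambda=C\log n$ yields a counterpart of Theorem 5.1 of PS2002 for data-dependent weights, subject to (4.1).

For smaller $\lambda$ this simultaneous statement is false. With Gaussian data and dyadic windows, the first step makes $n/2$ independent comparisons. If $\lambda=o(\log n)$, some of them fail with probability tending to one. Theorem 4.1 holds despite these failures.

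**Remark 4.2.** The right inequality in (4.1) is void for Gaussian data, so one may start from single points. For the exponential model it reads $m_0\ge16\lambda$, uniformly in $\theta$. Some condition of this kind is unavoidable. With Bernoulli data, single starting points, the penalty $T$ and $K_s(\infty)=0$, every estimate stays equal to its own observation.

**Remark 4.3.** A smaller threshold improves sensitivity. Take dyadic windows, unit Gaussian noise, the penalty $T$, $\lambda\ge C_0\Lambda_n$ and a different constant mean on each half of the sample. Both halves are free with probability at least $1-2e^{-c_0\lambda}$. The final weights across the jump then equal $K_s\bigl(n(\overline Y_1-\overline Y_2)^2/(4\lambda)\bigr)$, where $\overline Y_1,\overline Y_2$ are the means of the halves. For constant $\lambda$, they respond to jumps of order $n^{-1/2}$ rather than $(\log n/n)^{1/2}$.

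### 4.2 The threshold is of the right order

Consider independent $\mathcal N(0,1)$ observations and dyadic windows, with $n\ge2$. Let $\lambda^*(n,\alpha)$ be the infimum of all $\lambda$ such that every cell, of every level, has probability at least $1-\alpha$ of being free.

**Theorem 4.2.** *Assume (K), and let $K_s(2u)\le K_s(u)/16$ for all sufficiently large $u$. There is an absolute constant $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$,*

$$\lambda^*(n,\alpha)\asymp\begin{cases}\Lambda_n+\log(1/\alpha)&\text{for the penalties }T\text{ and }T^o,\\ \log n+\log(1/\alpha)&\text{for the penalty }T^s.\end{cases}$$

*The implied constants depend only on $K_s$.*

All kernels in the table of Section 1 satisfy these assumptions. Within this class, the penalties $T$ and $T^o$ admit a threshold independent of $n$ exactly when $\int_1^\infty\psi(u)u^{-2}du<\infty$.

**Remark 4.4.** PS2002 observed that the asymmetric procedure tends to remove random segments, whereas the symmetric one may retain them. Theorem 4.2 quantifies this difference.

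The integral has an informal explanation. An outlying group with likelihood ratio statistic $\lambda u$ stays separated for about $\psi(u)$ steps. Two such groups that meet in this time can merge and double $u$. Each doubling adds a term of order $\psi(u)/u$ to the entropy per outlier, and $\lambda$ must exceed the sum of these terms.

## 5 Scope of the results

The proofs use the fact that a free cell erases all differences between the states of its points. This needs the plateau, the cellwise location weights and the absence of memory. We make no claim for $\eta>0$, for the unshifted kernel $e^{-u}$, or for Euclidean windows centered at individual points.

The lower bound shows that propagation fails at some step, not necessarily the last. Our constants are far too large for numerical use, so $\lambda$ should still be calibrated by simulation.

## 6 Appendix

In Sections 6.1–6.4, $C$ denotes constants depending only on $a$ and $M$. An affine change of the observations leaves $Q$ and all weights unchanged. We therefore take $\theta=0$ and $V(0)=1$, so that $\lambda\le m_0r^2$. For a point of a cell under discussion, the state refers to the step given by the level of that cell.

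### 6.1 Preliminaries

**Lemma 6.1.** *For all $x$ and all $|y|\le r$,*

$$Q(y,0)\le y^2,\qquad |x|\le2\sqrt{Q(x,0)}+4Q(x,0)/r,\qquad Q(x,y)\le11\,Q(x,0)+3y^2 .$$

*Proof.* The bounds on $V$ give $y^2/4\le Q(y,0)\le y^2$. For $|x|>r$, convexity then gives $Q(x,0)\ge|x|r/4$. This proves the first two claims. Next,

$$Q(x,y)=Q(x,0)+\int_y^0\frac{x-t}{V(t)}\,dt\le Q(x,0)+2|x||y|+y^2 .$$

By the second claim, $2|x||y|\le 2y^2+10\,Q(x,0)$. ∎

Put $L_i=N_iQ(\widehat\theta_i,0)$. Then

$$T^o_{ij}\le L_i+L_j,\qquad\text{and}\qquad T_{ij}\le11L_i+3N_i\widehat\theta_j^{\,2}\ \text{ if }|\widehat\theta_j|\le r. \tag{6.1}$$

For a cell $A$ in the homogeneous region, put $S_A=\sum_{j\in A}Y_j$ and $\xi_A=|A|\,Q(S_A/|A|,0)$. Lemma 6.1 and (2.1) give

$$|S_A|\le2\sqrt{|A|\xi_A}+4\xi_A/r,\qquad \mathbf Ee^{\xi_A/2}\le3. \tag{6.2}$$

**Lemma 6.2.** *Let $A$ be a free cell of level $l$. At each step $k\ge l$, the points of $A$ share one state, with $N_i^{(k)}\ge|A|$. For $k>l$ and every $i$, the weight $w_{ij}^{(k)}$ is constant in $j\in A$. This holds for all three penalties.*

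*Proof.* The first assertion is clear for $k=l$. A weight of step $k+1$ depends only on the two states of step $k$ and the two cells of level $k+1$. Equal states have penalty zero. Both assertions follow by induction. ∎

### 6.2 The cluster of a blocked cell

Let $B_0$, of level $k_0$, be the cell in Theorem 4.1, and suppose it is blocked. Its *cluster* $\mathcal C$ consists of $B_0$ and all cells reached from it by a chain of blocked cells, each a predecessor of the one before.

Put $\nu=M^2a$. A cell has at most $\nu$ predecessors. A cluster can be encoded by exploring it in a fixed order and recording which predecessors of each member belong to it. Hence there are at most $2^{\nu m}$ possible clusters with $m$ members.

Call a cell of level $k$ *split* if it lies in $B^*$ for some $B\in\mathcal C$ of level $k$. By (W), the parent of a split cell of level below $k_0$ is split. No cell of level zero is split. Consequently,

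$$\Pi=\{\text{children of split cells that are not themselves split}\}$$

is a partition of $B_0^*$, and every child of a split cell is a union of cells of $\Pi$. The partition is determined by $\mathcal C$, and $|\Pi|\le\nu|\mathcal C|$. Write $\Xi=\sum_{A\in\Pi}\xi_A$.

**Lemma 6.3.** *Let $D$ be a member of $\mathcal C$ or a predecessor of a member. Then $U(D)$ is a union of cells $A\in\Pi$. For $i\in D$, the weight $w_{ij}$ takes a constant value $w_{iA}$ on each of them. In particular,*

$$N_i=\sum_Aw_{iA}|A|,\qquad N_i\widehat\theta_i=\sum_Aw_{iA}S_A,\qquad L_i\le\sum_Aw_{iA}\xi_A. \tag{6.3}$$

*Proof.* Let $D$ have level $l$. If $D$ is free, it is a predecessor of some $B\in\mathcal C$, and $U(D)\subset B^*$. Each cell of level $l$ in $U(D)$ is then a child of a split cell, and $w_{ij}=\ell_{ij}$ is constant on it.

If $D$ is blocked, then $D\in\mathcal C$. Fix $j\in U(D)$ and descend through the cells containing $j$, from level $l-1$ to the first free cell $A'$. The blocked cells passed on the way belong to $\mathcal C$. Hence $A'$ is a child of a split cell, and so a union of cells of $\Pi$. By Lemma 6.2 the weight is constant on $A'$.

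The inequality in (6.3) follows from the convexity of $Q(\cdot,0)$. ∎

The next lemma controls half of the estimates in a cell without any lower bound on their sample sizes $N_j$.

**Lemma 6.4.** *Use the penalty $T$. Let $D$ be as in Lemma 6.3, and put $G=\sum_{A\in\Pi,\,A\subset U(D)}|S_A|$. At least half of the points $j\in D$ satisfy $|\widehat\theta_j|\le4G/|D|$.*

*Proof.* If $D$ is free or $G=0$, this follows from (6.3). Otherwise let $l\ge1$ be the level of $D$. For $p\in U(D)$, put $x_p=\widehat\theta_p^{(l-1)}$, and let $y_p$ be the sample mean over the cell of $\Pi$ containing $p$. The location weight $\mu_p=\ell^{(l)}_{jp}$ is the same for all $j\in D$, and equals one for $p\in D$. We have

$$w_{jp}=\mu_pf_j(x_p),\qquad f_j(x)=K_s\bigl(N_j^{(l-1)}Q(x_j,x)/\lambda\bigr).$$

For $0\le u<1$, the set $\{f_j>u\}$ is an interval containing $x_j$.

Let $\tau=4G/|D|$ and suppose $|\widehat\theta_j|>\tau$. By (6.3), $\sum_pw_{jp}(|y_p|-\tau)>0$. Writing $f_j=\int_0^1\mathbf 1(f_j>u)\,du$, we find an interval $I_j\ni x_j$ with

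$$\tau\sum_{p:\,x_p\in I_j}\mu_p<\sum_{p:\,x_p\in I_j}\mu_p|y_p| .$$

A minimal subfamily of these intervals with the same union covers no point more than twice. So the number of such $j$ is at most $2\tau^{-1}\sum_p\mu_p|y_p|\le2G/\tau=|D|/2$. ∎

### 6.3 Repair of false separations

For $B\in\mathcal C$ of level $k$ and an integer $t\ge1$, define

$$\Pi_t(B)=\{A\in\Pi:\ A\subset B^*,\ k-t\le\operatorname{level}(A)<k\},\qquad \Xi_t(B)=\sum_{A\in\Pi_t(B)}\xi_A .$$

For $t\ge k$, the family $\Pi_t(B)$ covers $B^*$. By (W), a given $A$ belongs to $\Pi_t(B)$ for at most $Mt$ cells $B$. Therefore

$$\sum_{B\in\mathcal C}|\Pi_t(B)|\le Mt\nu|\mathcal C|,\qquad \sum_{B\in\mathcal C}\Xi_t(B)\le Mt\,\Xi. \tag{6.4}$$

Call $B$ *thin* if $|\Pi_t(B)|\le4M\nu t^3$ for all $t\ge1$. By (6.4), the proportion of members of $\mathcal C$ that are not thin is at most $\sum_{t\ge1}(4t^2)^{-1}<1/2$.

Define the nondecreasing function

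$$\phi(t)=\min\bigl\{t^2,\ \sup\{u:K_s(u)\ge a^{-t/3}\}\bigr\}\ge1 .$$

**Lemma 6.5.** *There is $\varepsilon=\varepsilon(a,M)\in(0,1)$ such that every thin $B\in\mathcal C$ satisfies $\Xi_t(B)>\varepsilon\lambda\phi(t)$ for some $1\le t\le k^*$.*

*Proof.* Let $B$ have level $k$, and suppose the conclusion fails. Then $\Xi_t(B)\le\varepsilon\lambda\phi(t)$ for all $t\ge1$. We show that $B$ is free if $\varepsilon$ is small, which is a contradiction. The constants $C$ below do not depend on $\varepsilon$.

Let $\mathcal D$ consist of the cells reached from $B$ by one or more predecessor steps, with all intermediate cells blocked. Lemmas 6.3 and 6.4 apply to every $D\in\mathcal D$, and $U(D)\subset B^*$. We say that $D$ has *depth* $q\ge1$ if its level is $k-q$. Put

$$e_q=\varepsilon\lambda\phi(3q),\qquad\text{so that}\qquad \varepsilon\lambda\le e_q\le9\varepsilon\lambda q^2 .$$

*Step 1: weighted sums.* Give weights $\omega_A\in[0,1]$ to the cells of $\Pi$ in $B^*$, and put $N=\sum\omega_A|A|$. We claim that $N\ge\frac12\max(m_{k-2q-2},m_{q-2})$ implies

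$$e_q\le C\varepsilon Nr^2,\qquad \sum_A\omega_A|S_A|\le C\sqrt{Ne_q}. \tag{6.5}$$

The first inequality follows from $\lambda\le m_0r^2\le2a^{2-q}Nr^2$. By (6.2) and the Cauchy–Schwarz inequality, the cells of $\Pi_{3q}(B)$ contribute at most $2\sqrt{Ne_q}+4e_q/r\le C\sqrt{Ne_q}$ to the sum.

Now consider the cells of level $k-t\ge0$, with $t>3q$. There are at most $Ct^3$ of them, and their $\xi_A$ sum to at most $\varepsilon\lambda t^2$. Also $1/r\le\sqrt{m_{k-t}/\lambda}$. By (6.2), they contribute at most $Ct^{5/2}\sqrt{\varepsilon\lambda m_{k-t}}$. Since $m_{k-t}\le2Na^{2-t/3}$, summing over $t$ gives at most $C\sqrt{\varepsilon\lambda N}$. This proves (6.5).

*Step 2: the likelihood ratio.* If $i\in D\in\mathcal D$, the depth of $D$ is $q$, and $N_i\ge m_{k-2q-2}/2$, then

$$L_i\le Ce_q. \tag{6.6}$$

For $k\le3q$, this follows from (6.3), because $\Pi_{3q}(B)$ covers $B^*$. For $k>3q$, Step 1 applies with $\omega_A=w_{iA}$. It gives $|\widehat\theta_i|\le C\sqrt{e_q/N_i}\le C\sqrt\varepsilon\,r\le r$. Lemma 6.1 then yields $L_i\le N_i\widehat\theta_i^{\,2}\le Ce_q$.

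*Step 3: the sample sizes.* We prove by downward induction on $q$ that

$$N_i\ge m_{k-2q-2}/2\qquad\text{for all }i\in D\in\mathcal D\text{ of depth }q. \tag{6.7}$$

If $D$ is free, then $N_i\ge m_{k-q}$. This covers the base case $q=k$. If $k\le2q+2$, then (6.7) holds because Lemma 6.2 gives $N_i\ge m_0$.

In the remaining case $D$ is blocked and $k\ge2q'$, where $q'=q+1$. Let $D'$ be the child of $D$ containing $i$. It belongs to $\mathcal D$ and has depth $q'$. By induction and (6.6), $L_j\le Ce_{q'}$ for all $j\in D'$. We claim that, at step $k-q'$, the penalty from $i$ to $j$ is at most $Ce_{q'}$ for at least half of the points $j\in D'$.

For $T^o$ this follows from (6.1). For $T$, apply Step 1 at depth $q'$, with weight one on the cells in $U(D')$ and zero elsewhere. This is allowed because $m_{k-q'}\le|U(D')|\le M^2m_{k-q'}$ and $k-q'\ge q'$. By Lemma 6.4, at least half of the points $j\in D'$ satisfy

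$$|\widehat\theta_j|\le C\sqrt{e_{q'}/m_{k-q'}}\le C\sqrt\varepsilon\,r\le r .$$

Since $N_i^{(k-q')}\le M^2m_{k-q'}$, the claim follows from (6.1).

For small $\varepsilon$ we have $Ce_{q'}<\lambda\phi(3q')$. These points therefore receive weight at least $a^{-q'}$ from $i$ at the next step. Thus

$$N_i^{(k-q)}\ge a^{-q'}m_{k-q'}/2=m_{k-2q-2}/2,$$

which proves (6.7).

*Step 4: the cell $B$.* All predecessors of $B$ lie in $\mathcal D$ and have depth one. By (6.6) and (6.7), at step $k-1$ every $j\in U(B)$ satisfies

$$m_{k-4}/2\le N_j\le M^2m_k,\qquad L_j\le C\varepsilon\lambda .$$

Lemma 6.1 and $\lambda\le m_kr^2$ give $|\widehat\theta_j|\le C\sqrt{\varepsilon\lambda/m_k}\le r$. By (6.1), all penalties between $B$ and $U(B)$ are at most $C\varepsilon\lambda\le\lambda$. Hence $B$ is free. ∎

### 6.4 Proof of Theorem 4.1

Condition (W) gives $m_0\ge1/M$, so $k^*\le\log(Mn)/\log a$. The definition of $\phi$ gives

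$$\frac1{\phi(t)}\le\frac1{t^2}+\int_1^\infty\mathbf 1\bigl(3\psi(u)>t\log a\bigr)\,\frac{du}{u^2}.$$

Summing over $t$, we obtain

$$\sum_{t=1}^{k^*}\frac1{\phi(t)}\le2+\int_1^\infty\min\Bigl\{k^*,\frac{3\psi(u)}{\log a}\Bigr\}\frac{du}{u^2}\le C\Lambda_n. \tag{6.8}$$

Suppose $B_0$ is blocked. At least half of the members of $\mathcal C$ are thin. By Lemma 6.5, each thin $B$ has $\Xi_{2\tau}(B)>\varepsilon\lambda\phi(\tau)$ for some power of two $\tau\le k^*$. By (6.4),

$$\frac{|\mathcal C|}2\le\frac{2M\Xi}{\varepsilon\lambda}\sum_{\tau=2^p\le k^*}\frac{\tau}{\phi(\tau)}\le\frac{4M\Xi}{\varepsilon\lambda}\sum_{t=1}^{k^*}\frac1{\phi(t)} .$$

Together with (6.8) and Lemma 6.5, this gives a constant $C_1=C_1(a,M)$ such that

$$\Xi\ge\frac{\lambda|\mathcal C|}{C_1\Lambda_n}\qquad\text{and}\qquad\Xi\ge\varepsilon\lambda. \tag{6.9}$$

So far the argument has been deterministic.

For each fixed possible cluster $\mathcal C'$, the partition $\Pi(\mathcal C')$ is nonrandom and its cells are disjoint. Independence and (6.2) give $\mathbf Ee^{\Xi(\mathcal C')/2}\le3^{\nu|\mathcal C'|}$. Write $e^{\Xi/4}=e^{\Xi/2}e^{-\Xi/8}e^{-\Xi/8}$, apply both bounds in (6.9), and sum over the possible clusters:

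$$\mathbf E\bigl[\mathbf 1(B_0\text{ blocked})\,e^{\Xi/4}\bigr]\le e^{-\varepsilon\lambda/8}\sum_{m\ge1}\Bigl(6^\nu e^{-\lambda/(8C_1\Lambda_n)}\Bigr)^m\le e^{-\varepsilon\lambda/8}, \tag{6.10}$$

provided $C_0$ is large. This proves the probability bound with $c_0=\varepsilon/8$.

For $i\in B_0$, the descent through the cells containing $i$ reaches a free cell within $|\mathcal C|$ steps. Lemma 6.2 gives $N_i\ge m_{k_0}a^{-|\mathcal C|}$, and (6.3) gives $L_i\le\Xi$. If $C_0\ge8C_1\log a$, then (6.9) yields

$$m_{k_0}Q(\widehat\theta_i,0)\le a^{|\mathcal C|}\,\Xi\le e^{\Xi/8}\,\Xi\le3e^{\Xi/4}.$$

The risk bound now follows from (6.10). ∎

### 6.5 Proof of Theorem 4.2

For $T$ and $T^o$, the upper bound is Theorem 4.1. For $T^s$, take $\lambda=C\log(n/\alpha)$. By Remark 4.1, all cells are free in the run with $T$, with probability at least $1-\alpha$. On this event, induction over the steps shows that the run with $T^s$ has the same weights.

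For the lower bounds, suppose that every cell is free with probability at least $1-\alpha$. With $\Delta=\widehat\theta_i-\widehat\theta_j$, each of the three penalties lies between

$$\tfrac14\min(N_i,N_j)\Delta^2\qquad\text{and}\qquad\tfrac12\max(N_i,N_j)\Delta^2. \tag{6.11}$$

The first step gives $\alpha\ge\mathbf P\bigl((Y_1-Y_2)^2>4\lambda\bigr)\ge ce^{-2\lambda}$, with an absolute $c>0$. For a small enough $\alpha_0\le1/4$, we therefore have

$$\lambda\ge\tfrac14\log(1/\alpha)\ge120^2 .$$

It remains to bound $\Lambda_n$, or $\log n$ in the case of $T^s$, by a multiple of $\lambda$. We construct disjoint events on which a set of outliers is never absorbed, and use that their probabilities sum to at most one.

*Step 1: parameters.* The decay assumption gives $K_s(u)=O(u^{-4})$. Choose $u_0\ge1$, depending only on $K_s$, so large that, with $\delta=1/(64\sqrt{u_0})$,

$$K_s(2u)\le K_s(u)/16\quad(u\ge u_0),\qquad K_s(2^{k-1}u_0)\le\delta2^{-k-4}\quad(k\ge0).$$

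Put $y=4\sqrt{\lambda u_0}$ and $\gamma=\sqrt\lambda/2\ge60$. Then $2\delta y=\gamma/4$ and $y\ge8\gamma$.

For $T$ and $T^o$, let $b_k\in\{1,2,4,\dots\}$ be the smallest power of two with $K_s(b_ku_0)\le\delta2^{-k-1}$. For $T^s$, let $b_k\equiv1$. In either case the sequence is nondecreasing, $b_0=\dots=b_3=1$ and $b_{k+4}\le2b_k$. Put $b=b_{k^*}$.

*Step 2: the events.* A *skeleton* is a set $F$ of $b$ points such that every cell of level $k$ contains either none or $b_k$ of them. A *side cell* is a cell that misses $F$ while its parent meets $F$. The side cells partition the complement of $F$.

If $b_k=2b_{k-1}$, both children of a cell of level $k$ meeting $F$ also meet $F$. Otherwise exactly one does, and there are two choices. Thus each skeleton has $J$ side cells and there are $2^J$ skeletons, where

$$J=\sum_{1\le k\le k^*:\ b_k=b_{k-1}}\frac b{b_k}\ \ge\ b\Bigl(\sum_{k=1}^{k^*}\frac1{b_k}-1\Bigr). \tag{6.12}$$

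Let $E_F$ be the event that:

- (a) every side cell $A$ is free and satisfies $|S_A|\le2\sqrt{|A|}$;
- (b) $\bigl|\sum_{i\in F\cap B}(Y_i-y)\bigr|\le\sqrt{|F\cap B|}$ for every cell $B$.

With dyadic windows, freeness of a cell depends only on the observations in it. So the requirements on different side cells are independent of each other and of (b). Each has probability at least $3/4-0.05=0.7$.

Condition (b) consists of $2b-1$ distinct constraints. Šidák (1967) proved that $\mathbf P(|Z_p|\le c_p\text{ for all }p)\ge\prod_p\mathbf P(|Z_p|\le c_p)$ for any centered Gaussian vector $Z$. If $y$ were zero, (b) would thus have probability at least $(2/3)^{2b}$. Shifting a symmetric set by a vector $v$ multiplies its standard Gaussian measure by at least $e^{-|v|^2/2}$, as one sees by averaging the likelihood ratio over $\pm x$. Hence

$$\mathbf P(E_F)\ge0.7^J(2/3)^{2b}e^{-by^2/2}. \tag{6.13}$$

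*Step 3: the outliers persist.* We claim that on $E_F$, for every cell $B$ of level $k$ meeting $F$,

$$b_k\le N_i\le2b_k,\qquad|\widehat\theta_i-y|\le\gamma b_k^{-1/2}\qquad(i\in B\cap F), \tag{6.14}$$

$$2^{k-1}\le N_j\le2^k,\qquad|\widehat\theta_j|\le\gamma2^{-k/2}\qquad(j\in B\setminus F). \tag{6.15}$$

For $k=0$ this follows from (b). By (a), (6.15) also holds on side cells of level $k$.

Assume the claim at level $k$, and let $B$ be a cell of level $k+1$ meeting $F$. By (6.11), the penalties within $B\cap F$ and within $B\setminus F$ are at most $4\gamma^2=\lambda$. The corresponding weights equal one.

Between the two classes, $|\Delta|\ge y/2$ and both sample sizes are at least $b_k$. For $T$ and $T^o$, the penalty in either direction is therefore at least $\lambda b_ku_0$. For $T^s$ it is at least $2^{k-1}y^2/16=\lambda2^{k-1}u_0$. In all cases each weight between the classes is at most $\delta2^{-k-1}$. So every point gives total weight at most $\delta$ to the other class. Since $b_{k+1}\le2^k$, this proves the bounds on $N_i$ and $N_j$ at level $k+1$.

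For $i\in B\cap F$, the weights are constant on side cells by Lemma 6.2, and the means of these cells are at most $2\le y$ in absolute value. By (b),

$$|\widehat\theta_i-y|\le\bigl(\sqrt{b_{k+1}}+2\delta y\bigr)/b_{k+1}\le\gamma b_{k+1}^{-1/2}.$$

The cell $B$ contains at most $b_{k+1}/b_{k+2-t}\le2^{(t+2)/4}$ side cells of level $k+1-t$. By (a),

$$\sum_{\text{side cells }A\subset B}|S_A|\le2\cdot2^{(k+1)/2}\sum_{t\ge1}2^{(t+2)/4-t/2}\le15\cdot2^{(k+1)/2}.$$

Also $|Y_i|\le2y$ on $F$. For $j\in B\setminus F$, it follows that

$$|\widehat\theta_j|\le2^{-k}\bigl(15\cdot2^{(k+1)/2}+2\delta y\bigr)\le(30+\gamma/2)\,2^{-(k+1)/2}\le\gamma2^{-(k+1)/2}.$$

This completes the induction.

*Step 4: counting.* On $E_F$, (6.14) and (6.15) give $F=\{i:\widehat\theta_i^{(k^*)}>y/2\}$. The events $E_F$ are therefore disjoint. Summing (6.13) over all skeletons yields

$$1\ge1.4^J(2/3)^{2b}e^{-by^2/2}.$$

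With (6.12), this implies

$$\sum_{k=1}^{k^*}\frac1{b_k}\le1+3\Bigl(\frac{y^2}2+1\Bigr)\le28\,u_0\lambda. \tag{6.16}$$

For $T^s$ the left side equals $\log_2n$, as required.

For $T$ and $T^o$, suppose $u\ge u_0$ and $K_s(u)\le\delta2^{-k-1}$. Minimality of $b_k$ gives $b_k<2u/u_0$. Hence

$$\frac1{b_k}\ge\frac{u_0}2\int_{u_0}^\infty\mathbf 1\bigl(K_s(u)\le\delta2^{-k-1}\bigr)\frac{du}{u^2}.$$

Put $g=\min(\psi,\log n)$. Summed over $1\le k\le k^*$, the indicators total at least $g(u)-2-\log_2(1/\delta)$. Since $g$ is nondecreasing,

$$\int_1^{u_0}g(u)\,u^{-2}du\le g(u_0)\le u_0\int_{u_0}^\infty g(u)\,u^{-2}du .$$

The left side of (6.16) is thus at least $c'\Lambda_n-C'$, where $c',C'>0$ depend only on $K_s$. As $\lambda\ge1$, this bounds $\Lambda_n$ by a multiple of $\lambda$. ∎
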